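\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bn}{\bm n}
\newcommand{\bc}{\bm c}
\newcommand{\bv}{\bm v}
\newcommand{\tn}{\tilde{\bm n}}
\newcommand{\tP}{\tilde{\bm P}}
\newcommand{\tH}{\tilde H}
\newcommand{\tL}{\tilde L}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\Err}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.6em}{0.6em}\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
\Large\bf Error Lower Bounds for Randomized Neural Networks\\ on Surfaces with Inexact Geometry
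\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Embedding-type randomized neural network (RaNN) methods evaluate the Laplace--Beltrami operator from ambient derivatives, a normal field and a mean curvature. Known upper bounds for their error contain the product of the geometric error $\eps$ and the $\ell^1$ norm of the output weights. We prove that, with high probability, this product is also a lower bound, up to a factor polynomial in the width $M$ and in $\log(1/\eps)$. The setting is that of $\tanh$ features with a fixed bounded parameter law, independent uniform collocation points, a closed algebraic surface, and small nonzero geometric errors that leave the operator with rational coefficients of bounded degree and size. The bound holds for every source, every number of points and every prescribed ridge parameter. Consequently the error is at least half that of an expansion in $O(\log^2(M/\eps))$ eigenfunctions. Without regularization, and with at least $M\log^2M$ points, the method diverges almost surely for every source that is not real analytic. Its error exceeds $\exp(c\sqrt M)$ infinitely often, and the power $1/2$ is sharp. For the continuous loss, a penalty on ambient derivatives removes the obstruction. On analytic evolving surfaces, we show that a nonzero error in the learned normal velocity lets the unregularized problem amplify data perturbations by $\exp(cM^{1/3})$.
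\end{quote}

\section{Introduction}

Partial differential equations on surfaces are usually solved with approximate geometric information. For surface finite elements, its effect is a well understood consistency error (\cite{DE}). Embedding methods work instead with functions on the ambient space, and traditionally control their behavior in the normal direction (\cite{RM,Piret,CL}).

Recent neural solvers omit this control. Hu et al.\ (\cite{HSLL}) insert an ambient network directly into a Cartesian formula for the Laplace--Beltrami operator. Sun and Wang (\cite{SW1}) combine that formula with randomized neural networks (RaNNs), so that training becomes linear least squares. They obtain very accurate results on level sets and learned evolving surfaces, apply the method to point clouds, and observe that accuracy can deteriorate when the collocation points miss the level set. Their convergence theory concerns exactly parametrized patches. This raises the question of how far such a theory can extend to the formulations with reconstructed geometry.

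The closest work is \cite{SW2}, which proves upper bounds for ambient networks with perturbed geometry and prescribed bounds on the output weights. Exact geometry with ReLU$^k$ features is treated in \cite{GHX}. Let $\tL$ be the operator built from a normal and a curvature with error $\eps$, and let $-\Delta_\Gamma u^*=f$. The estimates in \cite[Section~5.2]{SW2} give, for a network $v$ with output weights $\bc$,
\begin{equation}\label{eq:known}
\|\Delta_\Gamma(v-u^*)\|_{L^2(\Gamma)}\le\|\tL v-f\|_{L^2(\Gamma)}+C\eps\|\bc\|_1 .
\end{equation}
The last term comes from a triangle inequality over the neurons, and one might expect it to be very pessimistic. Feature matrices are exponentially ill conditioned (\cite{MY}), so accurate networks can have huge weights whose contributions almost cancel. To our knowledge, no matching lower bound was known.

In this work, we show that this term cannot be improved beyond polynomial factors. We consider $\tanh$ features of fixed bandwidth, uniform random collocation, algebraic surfaces and small nonzero rational geometric errors (Assumptions~\ref{ass:feat} and~\ref{ass:geo}). Let $u_M$ be the least-squares or ridge solution of width $M$, computed in exact arithmetic. For every source, with probability at least $1-\delta$,
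\[
\inf_{\kappa\in\R}\|u_M-u^*-\kappa\|_{L^2(\Gamma)}\ge c\,\eps\Big(\frac{\delta}{M\log(1/\eps)}\Big)^{C}\|\bc\|_1
\]
(Theorem~\ref{thm:main}). For solutions whose eigenfunction expansions converge algebraically, the error therefore decreases at best like a power of $1/\log(M/\eps)$ (Corollary~\ref{cor:log}). With at least $M\log^2M$ points, the unregularized method diverges almost surely for each individual non-analytic source (Theorem~\ref{thm:div}). With exact geometry and the continuous loss, it converges for all sources (Theorem~\ref{thm:upper}).

The reason is that $\tL v$ depends on normal derivatives of $v$, so $\tL$ annihilates many functions with nonconstant trace. We construct a differential operator in the \emph{hidden parameters} that turns every neuron into such a null function. The other neurons are fitted only through $\tL$, and this prevents them from cancelling the trace of a randomly drawn neuron.

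Section~\ref{sec:rann} collects estimates for random features. Section~\ref{sec:static} proves the lower bounds on static surfaces and examines their sharpness. Section~\ref{sec:evolving} treats learned flow maps, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:sum} discusses the scope of the results.

\section{Randomized Neural Networks}\label{sec:rann}

For $x\in\R^d$ and $\theta=(w,b)\in\Theta:=[-r,r]^{d+1}$, set
\[
\psi_\theta(x)=\tanh(w\cdot x+b),\qquad V_M=\operatorname{span}\{\psi_{\theta_1},\dots,\psi_{\theta_M}\}.
\]
We take $d=3$ for static surfaces and $d=4$ in space--time.

\begin{assumption}[Hidden parameters]\label{ass:feat}
The $\theta_m$ are independent and have a fixed square-integrable density supported in $\Theta$.
\end{assumption}

This covers both samplers of \cite{SW1}. Indeed, if $b=-w\cdot B$ with $B$ uniform in a box, the conditional density of $b$ is $O(1/|w|)$. We use the assumption only through $\PP\{\theta_1\in E\}\le C|E|^{1/2}$.

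Positive constants $c,C$ may change from line to line. We write $\|v\|_\U=\sup_\U|v|$ for a function holomorphic on a complex open set $\U$. For compact $K\subset\R^d$, the function $\psi_\theta(x)$ is bounded and holomorphic on a complex neighborhood of $\Theta\times K$.

The first lemma is a standard Remez-type inequality (see, e.g., \cite{Br}). We include a proof of the form needed here.

\begin{lemma}[Small values of analytic functions]\label{lem:remez}
Let $\mathcal X=\Theta$ and $\xi=\theta_1$, or let $\mathcal X$ be a closed connected analytic surface and $\xi$ a uniform point on it. Let $F$ be holomorphic on a fixed complex neighborhood of $\mathcal X$, with values in a Hilbert space and $\|F\|\le1$. If $s,\delta\in(0,1)$ and $\sup_{\mathcal X}\|F\|\ge s$, then
\[
\PP\big\{\|F(\xi)\|\le s^{C\log(2/\delta)}\big\}\le\delta .
\]
If $\mathcal X=\Theta$, then also $\|F\|\le(\sup_\Theta\|F\|)^c$ on a fixed complex polydisc about the origin.
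\end{lemma}

\begin{proof}
\textbf{Step 1: an interval.} Let $\Omega$ be a thin elliptical neighborhood of $[0,1]$ with Green function $G$, and let $E\subset[0,1]$ be closed with $|E|>0$. The potential $V=|E|^{-1}\int_EG(\cdot,y)\,dy$ is continuous, harmonic off $E$, and zero on $\partial\Omega$. It satisfies $V\le C\log(2/|E|)$ everywhere and $V\ge c$ on a fixed smaller neighborhood of $[0,1]$. If $\|F\|\le1$ in $\Omega$, the maximum principle for $\log\|F\|$ gives
\[
\|F\|\le\big(\sup\nolimits_E\|F\|\big)^{c/\log(2/|E|)}
\]
on the smaller neighborhood.

\step{Step 2: reduction to an interval.} Suppose that $E=\{\|F\|\le t\}\subset\mathcal X$ has probability greater than $\delta$, so that $|E|\ge c\delta^2$. Fix $x\in\mathcal X$. By polar coordinates, some segment or geodesic of bounded length starting at $x$, parametrized over $[0,1]$, meets $E$ on a parameter set of measure at least $c\delta^2$. These curves extend holomorphically to one fixed $\Omega$, with values in the domain of $F$. Step~1 yields $s\le t^{c/\log(2/\delta)}$, which proves the first claim. For the second, apply Step~1 with $E=[0,1]$ to a segment of fixed length through $\operatorname{Re}\theta$ in the direction $\operatorname{Im}\theta$.
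\end{proof}

The important feature of the next estimate is that the size $B$ of the function enters only through $\log B$.

\begin{lemma}[Small values with a large derivative]\label{lem:sub}
Fix $k\ge1$ and a complex neighborhood $\U$ of $\Theta$. Let $e$ be real on $\Theta$ with $\|e\|_\U\le B$, where $B\ge2$. For $\Lambda,\delta\in(0,1)$ and $t=c\Lambda(\delta/\log(B/\Lambda))^C$,
\[
\PP\Big\{|e(\theta_1)|\le t\ \text{ and }\ \max_{|\beta|\le k}|\partial^\beta e(\theta_1)|\ge\Lambda\Big\}\le\delta .
\]
\end{lemma}

\begin{proof}
Let $t\le\Lambda/4$. Truncation of the Chebyshev series gives a real polynomial $P$ of degree $n\le C\log(B/t)$ with $\|e-P\|_{C^k(\Theta)}\le t$. Mixed derivatives are linear combinations of directional derivatives in finitely many fixed directions. At each point of the set in question we therefore have $|P|\le2t$ and $|\partial_\nu^jP|\ge c\Lambda$, for one of these directions $\nu$ and some $1\le j\le k$.

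On a line parallel to $\nu$, the second inequality defines at most $2n+1$ intervals. On each of them the first holds on a set of length at most $C(t/\Lambda)^{1/j}$, by the one-dimensional van der Corput sublevel estimate (\cite{CCW}). By Fubini's theorem, the set has measure at most $C\log(B/t)(t/\Lambda)^{1/k}$. For $t=\Lambda\tau^{2k}$ this is at most $C\tau\log(B/\Lambda)$. Take $\tau=c\delta^2/\log(B/\Lambda)$.
\end{proof}

Fix a compact set $K\subset\R^d$ and a complex neighborhood $\U$ of $K$. A linear map $T$ from smooth functions near $K$ to a Hilbert space is called \emph{admissible} if $\|Tv\|\le C_0\max_{|\beta|\le j_0}\sup_K|\partial^\beta v|$. Constants below depend on $T$ only through $C_0$ and $j_0$. As in \cite{Mh}, we recover monomials by differentiating in the parameters.

\begin{lemma}[From neurons to analytic functions]\label{lem:transfer}
If $T$ is admissible and $s=\sup_\Theta\|T\psi_\theta\|$, then $\|Tv\|\le Cs^c\|v\|_\U$ for all $v$ holomorphic on $\U$.
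\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:par}
\partial_w^\alpha\partial_b^j\psi_\theta(x)=x^\alpha\tanh^{(|\alpha|+j)}(w\cdot x+b),
\end{equation}
and $|\tanh^{(l)}(0)|\ge2^{-l}l!$ for odd $l$. Choose $j\in\{0,1\}$ with $|\alpha|+j$ odd. The second part of Lemma~\ref{lem:remez} and Cauchy's estimate at $\theta=0$ give $\|Tx^\alpha\|\le C^{|\alpha|+1}s^c$.

Let $K'\subset\U\cap\R^d$ be a finite union of closed cubes containing $K$. Compact subsets of $\R^d$ are polynomially convex. By the Bernstein--Walsh--Siciak theorem (\cite{Si}), every $v$ with $\|v\|_\U\le1$ is within $Ce^{-cn}$, on $K'$, of a polynomial $P_n$ of degree at most $n$. Markov's inequality for $P_{n+1}-P_n$ extends this to derivatives of order at most $j_0$. Since $P_n$ is bounded on a cube, the moduli of its coefficients sum to at most $C^{n+1}$. Hence $\|Tv\|\le C^{n+1}s^c+Ce^{-cn}$ for all $n\ge0$. Optimize over $n$.
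\end{proof}

\begin{lemma}[Random approximation]\label{lem:approx}
Suppose that $K$ is covered by finitely many images of $[-1,1]^q$ under maps analytic near this cube. Let $T$ be admissible and independent of the features. With probability at least $1-(2/3)^M$, all real $v$ holomorphic on $\U$ satisfy
\[
\inf_{z\in V_M}\|T(v-z)\|\le C\exp(-cM^{1/q})\,\|v\|_\U .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: volumes.} As in \cite{MY}, low-dimensional approximation bounds the singular values. Take any $J=\lceil M/2\rceil$ neurons and a combination $z$ of them with weights $\bc$. Pull back the derivatives $\partial^\beta z$, $|\beta|\le j_0$, to the cubes, and require their Chebyshev coefficients of degree less than $n$ in each variable to vanish. These are at most $Cn^q$ linear conditions, and they imply $\|Tz\|\le C\sqrt Je^{-cn}\|\bc\|_2$. Thus the $i$th singular value of $\bc\mapsto Tz$ is at most $C\sqrt J\exp(-ci^{1/q})$. The images of the $J$ neurons therefore span a parallelepiped of volume less than $t^J$, where $t=C\exp(-cM^{1/q})$.

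\step{Step 2: successive distances.} Put $p_m(\theta)=\dist(T\psi_\theta,TV_m)$. If $p_{m-1}(\theta_m)\ge t$ for $J$ indices, the corresponding volume is at least $t^J$. Hence $p_{m-1}(\theta_m)<t$ for more than $M/2$ indices.

By Lemma~\ref{lem:remez}, this inequality has conditional probability at most $1/9$, given $\theta_1,\dots,\theta_{m-1}$, whenever $\sup_\Theta p_{m-1}>Ct^c$. Since $p_m$ decreases with $m$, a union bound over index sets gives
\[
\PP\{\sup\nolimits_\Theta p_M>Ct^c\}\le2^M9^{-M/2}=(2/3)^M .
\]
Now apply Lemma~\ref{lem:transfer} to $T$ followed by the projection onto $(TV_M)^\perp$.
\end{proof}

\section{RaNN methods on static surfaces with inexact geometry}\label{sec:static}

\subsection{The embedding-type formulation}

Let $\Gamma\subset\R^3$ be a closed connected surface with unit normal $\bn$ and mean curvature $H=\frac12\nabla\cdot\bn$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Gamma)$ with normalized area. Let $f\in L^2(\Gamma)$ have mean zero, and let $u^*$ be the mean-zero solution of $-\Delta_\Gamma u^*=f$.

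Given a unit vector field $\tn$ and a function $\tH$ on $\Gamma$, the level-set and point-cloud methods of \cite{SW1} use the operator
\[
\tL v=\big(-\tP:\nabla^2v+2\tH\,\tn\cdot\nabla v\big)\big|_\Gamma,\qquad \tP=\bm I-\tn\tn^\top .
\]
For the exact fields this is $Lv=-\Delta_\Gamma(v|_\Gamma)$. The geometric error is
\[
\eps=\|\tn-\bn\|_{L^\infty(\Gamma)}+\|\tH-H\|_{L^\infty(\Gamma)} .
\]

\noindent\textbf{Loss and error.}
Draw $x_1,\dots,x_N$ independently and uniformly on $\Gamma$, independently of the features, and set $\|g\|_N^2=N^{-1}\sum_jg(x_j)^2$. The value $N=\infty$ stands for the continuous loss, $\|g\|_N=\|g\|$. For a prescribed $\lambda\ge0$, let $u_M=\sum_mc_m\psi_{\theta_m}$, where $\bc$ is the minimizer of least Euclidean norm of
\begin{equation}\label{eq:ls}
\Big\|\sum_{m=1}^Mc_m\tL\psi_{\theta_m}-f\Big\|_N^2+\lambda\|\bc\|_2^2 .
\end{equation}
This defines a linear map $f\mapsto\bc$, also for data with nonzero mean. The error is measured modulo constants:
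\[
\Err(v)=\inf_{\kappa\in\R}\|v-u^*-\kappa\| .
\]

\noindent\textbf{Geometric setting.}
Let $\varphi^e$ be the extension of a surface function $\varphi$ that is constant along normals. Put $|v|_*^2=\|\nabla v\|^2+\|\nabla^2v\|^2$, with ambient derivatives evaluated on $\Gamma$. For $\eps\le1$,
\begin{equation}\label{eq:pert}
\|(\tL-L)v\|\le C_\Gamma\,\eps|v|_*,\qquad |\varphi^e|_*\le C_\Gamma\|\Delta_\Gamma\varphi\|,
\end{equation}
the second bound by elliptic regularity. Fix $\eps_0\in(0,1/2]$ with $C_\Gamma^2\eps_0\le1/2$.

\begin{assumption}[Algebraic surface and rational errors]\label{ass:geo}
The surface $\Gamma$ is a compact connected component of the zero set of a polynomial $\phi$, with $\nabla\phi\ne0$ and $\bn=\nabla\phi/|\nabla\phi|$ on $\Gamma$. There is a function $Q\ge1$ on $\Gamma$ such that $Q$ and the entries of $Q\tP$ and $Q\tH\tn$ are restrictions of polynomials whose degrees and coefficients are bounded by $D$. Finally, $0<\eps\le\eps_0$.
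\end{assumption}

Unless stated otherwise, constants in this section depend only on $\Gamma,\phi,D$ and the law of $\theta_1$. In particular, they do not depend on $\eps,f,M,N,\lambda$ or $\delta$. The coefficients of $\tL$ have bounded holomorphic extensions to a neighborhood of $\Gamma$ with the same uniformity.

\smallskip\noindent\textbf{Spectral subspaces.}
Let $E_n$ be spanned by the eigenfunctions of $-\Delta_\Gamma$ with eigenvalue at most $n^2$, and let $\Pi_n$ be the orthogonal projector onto it. We use three classical facts.
\begin{itemize}
\item[(F1)] For $n\ge1$, $\dim E_n\asymp n^2$, and an orthonormal basis of $E_n$ satisfies $\sum_i\varphi_i(x)^2\le Cn^2$ (\cite{Ho}).
\item[(F2)] There is a fixed complex neighborhood $\U$ of $\Gamma$ with $\|\varphi^e\|_\U\le Ce^{Cn}\|\varphi\|$ for $\varphi\in E_n$. For any fixed $\U$ there is $\gamma\in(0,1]$ with $\|g-\Pi_ng\|_{L^\infty(\Gamma)}\le Ce^{-\gamma n}\|g\|_\U$. If $\|g-\Pi_ng\|$ decays exponentially, then $g$ is real analytic (\cite{Se}).
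\item[(F3)] Let $A$ be a fixed elliptic operator on $\Gamma$ with analytic coefficients. For each $\U$ there is $\U'$ such that $A\varphi=g$ implies $\|\varphi^e\|_{\U'}\le C(\|g\|_\U+\|\varphi\|)$ (\cite{MN}).
\end{itemize}

\subsection{Theoretical analysis: the error controls the output weights}

The argument has three steps. We bound the solution map crudely, construct null functions of $\tL$ from a single neuron, and then remove one neuron at a time.

\medskip\noindent\textbf{Step 1: a bound for the solution map.}
We estimate the least singular value through the distance from each column or row to the span of the others, as is customary for random matrices (\cite{RV}).

\begin{lemma}[Size of the weights]\label{lem:size}
Let Assumptions~\ref{ass:feat} and~\ref{ass:geo} hold, with $\eps=0$ also allowed. For $1\le N\le\infty$ and $\lambda\ge0$, with probability at least $1-\delta$, all data $f$ satisfy
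\[
\|\bc\|_1\le\exp\big(C\sqrt M\log^2(2M/\delta)\big)\,\|f\|_N .
\]
If $N\ge M$, the least-squares system has full column rank almost surely.
\end{lemma}

\begin{proof}
It suffices to bound the least nonzero singular value from below, since $\sigma/(\sigma^2+\lambda)\le1/\sigma$.

\step{The continuous loss.} Fix $m$ and condition on the other parameters. Let $W=\operatorname{span}\{\tL\psi_{\theta_i}:i\ne m\}$, and let $T$ be $\tL$ followed by the projection onto $W^\perp$. By (F1), for some $n\le C\sqrt M$ there is a mean-zero $\varphi\in E_n$ with $\|\varphi\|=1$ and $\tL\varphi^e\perp W$. By \eqref{eq:pert}, $\|T\varphi^e\|\ge\frac12\|\Delta_\Gamma\varphi\|\ge c$. Lemma~\ref{lem:transfer} and (F2) then give $\sup_\Theta\|T\psi_\theta\|\ge e^{-C\sqrt M}$.

Apply Lemma~\ref{lem:remez} to $T\psi_{\theta_m}$ and take a union bound over $m$. Since $\|\sum_ic_i\tL\psi_{\theta_i}\|\ge|c_m|\,\|T\psi_{\theta_m}\|$, with probability at least $1-\delta/2$ we obtain
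\begin{equation}\label{eq:sigma}
\Big\|\sum_ic_i\tL\psi_{\theta_i}\Big\|\ge\exp\big(-C\sqrt M\log(2M/\delta)\big)\|\bc\|_2\qquad\text{for all }\bc\in\R^M .
\end{equation}

\step{Square matrices.} Condition on features satisfying \eqref{eq:sigma}, and consider the $M\times M$ matrix $(\tL\psi_{\theta_i}(x_j))$. For each $j$, choose a unit vector $\nu$ orthogonal to the other rows, independently of $x_j$. The function $\sum_i\nu_i\tL\psi_{\theta_i}$ satisfies \eqref{eq:sigma} and has a holomorphic extension bounded by $C\sqrt M$. Lemma~\ref{lem:remez} on $\Gamma$ bounds its value at $x_j$ from below. Hence, with probability at least $1-\delta/4$, each row has distance at least
\[
\sigma=\exp\big(-C\sqrt M\log^2(2M/\delta)\big)
\]
from the span of the others. The least singular value is then at least $\sigma/\sqrt M$.

\step{Other values of $N$.} If $M\le N<\infty$, form $\lfloor N/M\rfloor$ disjoint square blocks. By Markov's inequality, with probability at least $1-\delta/2$, at least half of them satisfy the preceding bound. The least singular value with respect to $\|\cdot\|_N$ is then at least $\sigma/(2M)$. If $N<M$, apply the square case to the first $N$ neurons. This gives full row rank and the required bound. The last claim follows by letting $\delta\to0$.
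\end{proof}

\noindent\textbf{Step 2: null functions generated by one neuron.}
The dimension count below is the one used to prove the Ore condition for domains of polynomial growth (\cite{KL}). We also need to track the size of the solution as $\eps\to0$.

\begin{lemma}[Null functions]\label{lem:null}
Under Assumptions~\ref{ass:feat} and~\ref{ass:geo}, there are a differential operator $\mathcal D$ in $\theta$, with order and coefficients bounded by $C$ on $\Theta$, and a two-dimensional space $\mathcal F\subset L^2(\Gamma)$ of mean-zero functions, such that:
\begin{itemize}
\item[(a)] $\tL\mathcal D\psi_\theta=0$ on $\Gamma$ for every $\theta$;
\item[(b)] for each $\chi\in\mathcal F$ with $\|\chi\|=1$ and each $\delta\in(0,1)$, we have $|\langle\chi,\mathcal D\psi_{\theta_1}\rangle|\ge c\,\eps\,\delta^C$ with probability at least $1-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{The normal part of the operator.} Let $L^\sharp$ be the operator with polynomial coefficients that equals $Q\tL$ on $\Gamma$. The product rule gives, on $\Gamma$,
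\begin{equation}\label{eq:B}
L^\sharp(\phi g)=\mathcal Bg,\qquad \mathcal B=Q\big((\tL\phi)-2\,\tP\nabla\phi\cdot\nabla\big).
\end{equation}
For a differential operator $X$ on $\R^3$, let $\|X\|_\Gamma$ be the maximum modulus of its coefficients on $\Gamma$. Since $L\phi=0$ and $\eps\le1/2$,
\[
|\tP\nabla\phi|\ge c|\tn-\bn|,\qquad \tL\phi=2|\nabla\phi|(\tH-H)+O(|\tn-\bn|).
\]
Therefore $\|\mathcal B\|_\Gamma\ge c\eps$.

\step{Counting operators.} Among the polynomials of degree at most $p$, fix a linear complement of those vanishing on $\Gamma$. Let $\mathcal W_p$ consist of the differential operators of order at most $p$ with coefficients in this complement. Then $\|\cdot\|_\Gamma$ is a norm on $\mathcal W_p$, and $1\le\dim\mathcal W_p\le(p+1)^6$. Put $p_0=\lceil D\rceil+\deg\phi+2$. Because of this polynomial growth, there is $p\le C$ with $\dim\mathcal W_{p+p_0}<2\dim\mathcal W_p$.

For $X,Y\in\mathcal W_p$, the composition $L^\sharp(X+\phi Y)$ agrees on $\Gamma$ with an element of $\mathcal W_{p+p_0}$, which depends linearly on $(X,Y)$. So we can choose $X,Y$ with
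\begin{equation}\label{eq:ore}
L^\sharp(X+\phi Y)=0\ \text{ on }\Gamma,\qquad\|X\|_\Gamma+\|Y\|_\Gamma=1 .
\end{equation}

\step{The trace is not too small.} Represent $\mathcal B$ by an element of $\mathcal W_{p_0}$. The principal symbol of a nonzero element of any $\mathcal W_l$ is a nonzero analytic function on the connected manifold $\Gamma\times\R^3$. Principal symbols multiply under composition. Hence $\|X'Y'\|_\Gamma>0$ for all nonzero $X'\in\mathcal W_{p_0}$ and $Y'\in\mathcal W_p$, and compactness gives $\|X'Y'\|_\Gamma\ge c\|X'\|_\Gamma\|Y'\|_\Gamma$. By \eqref{eq:B} and \eqref{eq:ore},
\[
c\eps\|Y\|_\Gamma\le\|\mathcal BY\|_\Gamma=\|L^\sharp X\|_\Gamma\le C\|X\|_\Gamma .
\]
The normalization in \eqref{eq:ore} now implies $\|X\|_\Gamma\ge c\eps$.

\step{Passing to the parameters.} Write $X+\phi Y=\sum\kappa_{\alpha\beta}x^\alpha\partial_x^\beta$, where $|\alpha|\le p_1:=p+\deg\phi$, $|\beta|\le p$ and $|\kappa_{\alpha\beta}|\le C$. Define
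\[
\mathcal D=\sum\kappa_{\alpha\beta}\,w^\beta\,\partial_w^\alpha\partial_b^{\,p_1+|\beta|-|\alpha|}.
\]
By \eqref{eq:par}, $\mathcal D\psi_\theta=(X+\phi Y)\partial_b^{p_1}\psi_\theta$. Thus (a) follows from \eqref{eq:ore}.

For (b), consider the map from mean-zero functions in $L^2(\Gamma)$ to $L^2(\Theta)$ given by
\[
(G_X\chi)(\theta)=\langle\chi,X\partial_b^{p_1}\psi_\theta\rangle .
\]
For our $X$ this equals $\langle\chi,\mathcal D\psi_\theta\rangle$. The map has infinite rank for every nonzero $X\in\mathcal W_p$. Indeed, if $G_X\chi=0$, differentiation at $\theta=0$ and \eqref{eq:par} show that $\chi\perp XP$ for all polynomials $P$. By Hermite interpolation, $XP$ takes arbitrary values on any finite set of points at which some coefficient of $X$ is nonzero. So the functions $XP|_\Gamma$ span an infinite-dimensional space.

The second singular value of $G_X$ is therefore positive. It is continuous and homogeneous in $X$, hence at least $c\|X\|_\Gamma$. Let $\mathcal F$ be spanned by the first two right singular vectors. For unit $\chi\in\mathcal F$, the function $G_X\chi/\|X\|_\Gamma$ has supremum norm at least $c$ on $\Theta$ and is bounded by $C$ on a fixed complex neighborhood. Lemma~\ref{lem:remez} proves (b).
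\end{proof}

\noindent\textbf{Step 3: removing one neuron.}

\begin{theorem}[Error lower bound]\label{thm:main}
Let Assumptions~\ref{ass:feat} and~\ref{ass:geo} hold. For every mean-zero $f\in L^2(\Gamma)$, $M\ge1$, $1\le N\le\infty$, $\lambda\ge0$ and $\delta\in(0,1)$, the solution of \eqref{eq:ls} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Err(u_M)\ge c\,\eps\Big(\frac{\delta}{M\log(1/\eps)}\Big)^C\|\bc\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta'=\delta/(3M)$. Fix $m$, and condition on the collocation points and on all $\theta_i$ with $i\ne m$. Let $S$ be the linear map from data to the network that solves \eqref{eq:ls} without neuron $m$. Once $c_m$ is fixed, the remaining weights solve that problem for the data $f-c_m\tL\psi_{\theta_m}$. Hence
\[
u_M=Sf+c_m\big(\psi_{\theta_m}-S\tL\psi_{\theta_m}\big).
\]
Since $\dim\mathcal F=2$, we can choose a unit $\chi\in\mathcal F$ orthogonal to $Sf-u^*$. This choice does not involve $\theta_m$. As $\chi$ has mean zero,
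\begin{equation}\label{eq:loo}
\Err(u_M)\ge|\langle\chi,u_M-u^*\rangle|=|c_m|\,|e(\theta_m)|,\qquad e(\theta):=\langle\chi,\psi_\theta-S\tL\psi_\theta\rangle .
\end{equation}

Apply Lemma~\ref{lem:size} to $S$. Outside an event of probability $\delta'$ for the conditioning variables, $e$ is bounded on a fixed complex neighborhood of $\Theta$ by $B=\exp(C\sqrt M\log^2(2M/\delta'))$. The operator $\mathcal D$ commutes with $S\tL$, so Lemma~\ref{lem:null}(a) gives
\[
\mathcal De(\theta)=\langle\chi,\mathcal D\psi_\theta\rangle .
\]
The map $S$, which may be exponentially large, has disappeared from this identity. By Lemma~\ref{lem:null}(b), except with probability $\delta'$, some derivative of $e$ of bounded order has modulus at least $\Lambda=c\eps(\delta')^C$ at $\theta_m$. Moreover, $\log(B/\Lambda)\le C(M/\delta)\log(1/\eps)$. By Lemma~\ref{lem:sub}, after excluding a third event of probability $\delta'$,
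\[
|e(\theta_m)|\ge c\,\eps\Big(\frac{\delta}{M\log(1/\eps)}\Big)^C .
\]
Insert this in \eqref{eq:loo}, take a union bound over $m$, and use $\max_m|c_m|\ge\|\bc\|_1/M$.
\end{proof}

If $\lambda$ is selected, by any rule, from $J$ values fixed in advance, the same bound holds with $\delta/J$ in place of $\delta$ on the right of \eqref{eq:main}.

\begin{corollary}[Logarithmic resolution]\label{cor:log}
Under the hypotheses of Theorem~\ref{thm:main}, set $n=C\log(M/(\delta\eps))$. With probability at least $1-\delta$,
\[
\Err(u_M)\ge\tfrac12\|u^*-\Pi_nu^*\|,\qquad\|\Delta_\Gamma(u_M-u^*)\|\ge\tfrac12\|f-\Pi_nf\| .
\]
\end{corollary}

\begin{proof}
By (F2), $\|u^*-\Pi_nu^*\|\le\Err(u_M)+Ce^{-\gamma n}\|\bc\|_1$. By \eqref{eq:main}, the last term is at most $\Err(u_M)$ if the constant in $n$ is large enough. For the second claim, apply (F2) to $Lu_M$ and use $\Err(u_M)\le C\|Lu_M-f\|$.
\end{proof}

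\subsection{Divergence without regularization}

When $\lambda=0$, the residual is orthogonal to $\tL V_M$. For a non-analytic source this forces large weights, and Theorem~\ref{thm:main} converts them into a large error. In this subsection constants may depend on $\tn$ and $\tH$. The random samples for different widths may be coupled in any way.

\begin{theorem}[Divergence for every non-analytic source]\label{thm:div}
Let Assumptions~\ref{ass:feat} and~\ref{ass:geo} hold with fixed $\tn,\tH$. Let $\lambda=0$ and $M\log^2M\le N=N_M\le\infty$. Suppose that the mean-zero source $f\in L^2(\Gamma)$ is not almost everywhere equal to a real analytic function. Then, almost surely,
\[
\Err(u_M)\ge e^{c\sqrt M}\ \text{ for infinitely many }M,\qquad
\Err(u_M)\le e^{C\sqrt M\log^2M}\ \text{ for all large }M .
\]
\end{theorem}

\begin{proof}
By Markov's inequality and the Borel--Cantelli lemma, $\|f\|_N\le M$ for all large $M$. The upper bound follows from Lemma~\ref{lem:size} with $\delta=M^{-2}$. We turn to the lower bound.

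\step{Step 1: solving $\tL v=g$ for $g\in E_n$.} The surface operator $A\varphi=\tL\varphi^e$ has analytic coefficients. It is elliptic, because its principal symbol at a tangent vector $\zeta$ is $|\tP\zeta|^2$. By \eqref{eq:pert} and a Neumann series, $(\varphi,\kappa)\mapsto A\varphi+\kappa$ is an isomorphism onto $L^2(\Gamma)$, where $\varphi\in H^2(\Gamma)$ has mean zero and $\kappa\in\R$. So the range of $A$ is a closed hyperplane.

If $\tP\nabla\phi\not\equiv0$, then $\tL(\phi^2P)=-2|\tP\nabla\phi|^2P$ for every polynomial $P$. Otherwise $\tL(\phi P)=(\tL\phi)P$ by \eqref{eq:B}, and $\tL\phi\not\equiv0$. In both cases the multiplier is analytic and hence nonzero almost everywhere, so these functions are dense in $L^2(\Gamma)$. We may thus fix a polynomial $v_0$ with $\tL v_0$ outside the range of $A$.

Each $g\in E_n$ can now be written as $A\varphi+\kappa\tL v_0$ with $\|\varphi\|+|\kappa|\le C\|g\|$. By (F2) and (F3), the function $v=\varphi^e+\kappa v_0$ satisfies
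\begin{equation}\label{eq:solve}
\tL v=g,\qquad\|v\|_{\U'}\le Ce^{Cn}\|g\|,
\end{equation}
with $\U'$ independent of $g$ and $n$.

\step{Step 2: good events at dyadic scales.} Let $n=2^j$ and $M=M_0n^2$, where $M_0$ is a large fixed integer. Put $R_j=\|f-\Pi_{2^j}f\|>0$. Almost surely, for all large $j$ and all $g\in E_{2n}$,
\begin{equation}\label{eq:good}
\inf_{z\in V_M}\|g-\tL z\|_N\le Ce^{-n}\|g\|,\qquad
\tfrac12\|g\|^2\le\|g\|_N^2\le\tfrac32\|g\|^2,\qquad\|f\|_N^2\le n .
\end{equation}
In each case the failure probabilities are summable in $j$. For the first bound this follows from \eqref{eq:solve} and Lemma~\ref{lem:approx} with $q=2$, conditionally on the collocation points. By \cite[Theorem~1]{CDL}, the second fails with probability at most
\[
2\dim E_{2n}\,\exp\Big(-cN\big/\sup\nolimits_\Gamma\sum\nolimits_i\varphi_i^2\Big),
\]
where the $\varphi_i$ form an orthonormal basis of $E_{2n}$. By (F1), this is at most $C4^je^{-cj^2}$. The third follows from Markov's inequality.

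Let $Z_j$ be the supremum of $|\langle f-\Pi_{2n}f,g\rangle_N|$ over unit $g\in E_{2n}$. Each of these inner products has expectation zero. Expanding in the basis $\varphi_i$ and using (F1) gives
\[
\mathbb EZ_j^2\le Cn^2N^{-1}R_{j+1}^2\le Cj^{-2}R_{j+1}^2 .
\]
Hence the numbers $\zeta_j=Z_j^2/R_{j+1}^2$ are almost surely summable.

\step{Step 3: the normal equations.} Put $h=\tL u_M$ and $g=\Pi_{2n}f-\Pi_nh\in E_{2n}$. Then
\[
g=(f-h)-(f-\Pi_{2n}f)+(h-\Pi_nh).
\]
The residual $f-h$ is orthogonal to $\tL V_M$ in $\langle\cdot,\cdot\rangle_N$, and $\|f-h\|_N\le\|f\|_N$. Take this inner product of the last identity with $g$. By \eqref{eq:good} and (F2),
\[
\|g\|\le C\big(\sqrt n\,e^{-n}+Z_j+e^{-\gamma n}\|\bc\|_1\big).
\]
On the other hand, $\|g\|^2\ge\|(\Pi_{2n}-\Pi_n)f\|^2=R_j^2-R_{j+1}^2$.

\step{Step 4: conclusion.} Suppose that $\|\bc\|_1\le e^{\gamma n/2}$ for all large $j$. Then $R_j^2-R_{j+1}^2\le Ce^{-\gamma2^j}+C\zeta_jR_{j+1}^2$. Since $R_j$ decreases to zero, summation gives
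\[
R_j^2\le Ce^{-\gamma2^j}+CR_j^2\sum_{i\ge j}\zeta_i .
\]
For large $j$ the last term can be absorbed on the left. By (F2), $f$ is analytic, a contradiction. Thus $\|\bc\|_1>e^{c\sqrt M}$ infinitely often. Finally, \eqref{eq:main} with $\delta=M^{-2}$ holds almost surely for all large $M$, which proves the claim.
\end{proof}

Unboundedness of the error extends from rational errors to generic smooth ones.

\begin{corollary}[Generic geometric errors]
Keep $\Gamma$, $f$, the features and the sampling of Theorem~\ref{thm:div}, with $\lambda=0$. Fix an integer $k\ge0$. Almost surely, $\sup_M\Err(u_M)=\infty$ for a residual subset of the $C^k$ pairs $(\tn,\tH)$ with $|\tn|=1$ and $\eps<\eps_0$.
\end{corollary}

\begin{proof}
The pairs $(\bm p/|\bm p|,\,q|\bm p|)$, with $\bm p,q$ polynomial and $\bm p\ne0$ on $\Gamma$, are dense. Those with $0<\eps<\eps_0$ satisfy Assumption~\ref{ass:geo} for some $D$. Choose a countable dense family of them. Almost surely, at each member the errors are unbounded and all systems with $M\ge3$ have full column rank. Near that member, each $u_M$ depends continuously on the pair. So for every integer $l$, the set $\{\sup_M\Err(u_M)>l\}$ contains an open dense set.
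\end{proof}

\subsection{Sharpness and a stable modification}

We now compare Corollary~\ref{cor:log} with upper bounds. The penalty in part (b) is the usual device of robust least squares (\cite{EL}). It plays the role of the normal-direction conditions in \cite{Piret,CL}.

\begin{theorem}[Upper bounds for the continuous loss]\label{thm:upper}
Let Assumption~\ref{ass:feat} hold, let $\Gamma$ be as in Assumption~\ref{ass:geo}, and let $N=\infty$. Put $\rho_M=\|f-\Pi_{c\sqrt M}f\|+e^{-c\sqrt M}\|f\|$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:geo} and for $\lambda=0$, with probability at least $1-\delta-(2/3)^M$,
\[
\|\Delta_\Gamma(u_M-u^*)\|\le C\rho_M+\eps\exp\big(C\sqrt M\log^2(2M/\delta)\big)\|f\| .
\]
\item[(b)] For arbitrary measurable $\tn,\tH$ with $0\le\eps\le1$, let $\hat u_M$ minimize $\|\tL v-f\|^2+\eps^2|v|_*^2$ over $V_M$. With probability at least $1-(2/3)^M$,
\[
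\|\Delta_\Gamma(\hat u_M-u^*)\|\le C\big(\rho_M+\eps\|f\|\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:approx} with $Tv=(\nabla v,\nabla^2v)|_\Gamma$ to $(\Pi_nu^*)^e$, where $n=c\sqrt M$ with $c$ small. By (F2) and \eqref{eq:pert}, there is $z\in V_M$ with $\|Lz-f\|\le C\rho_M$ and $|z|_*\le C\|f\|$. Part (b) follows from \eqref{eq:pert} and minimality:
\[
\|L\hat u_M-f\|\le C\big(\|\tL\hat u_M-f\|+\eps|\hat u_M|_*\big)\le C\big(\|Lz-f\|+\eps|z|_*\big).
\]
For (a), let $u_M^0$ be the solution for exact geometry, with weights $\bc^0$. Then
\[
\|Lu_M-f\|\le\|\tL u_M^0-f\|+C\eps\|\bc\|_1\le\|Lz-f\|+C\eps\big(\|\bc^0\|_1+\|\bc\|_1\big).
\]
Apply Lemma~\ref{lem:size} to both weight vectors.
\end{proof}

For $\eps=0$, part (b) gives almost sure convergence of the unmodified method for every source. For fixed $\delta$ and small $\eps>0$, put $\ell=\log(1/\eps)$ and take $\sqrt M\approx c\ell/\log^2\ell$ in (a). The second term is then at most $\sqrt\eps\,\|f\|$. Thus the cutoff $n\asymp\log(1/\eps)$ in the second bound of Corollary~\ref{cor:log} is reached up to a factor $(\log\log(1/\eps))^2$.

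\section{RaNN methods on learned evolving surfaces}\label{sec:evolving}

In \cite{SW1}, a $\tanh$ network $\mathcal N_e(t,X_0)$ is trained to approximate the flow of a velocity field $\bv$ and is then frozen. A second network is fitted to
\[
\mathcal Lu:=\partial_tu+\bv\cdot\nabla u+(\nabla_\Gamma\cdot\bv)u-\Delta_\Gamma u=f\ \text{ on }\Sigma,\qquad u(0,\cdot)=u_0\ \text{ on }\Gamma_0,
\]
where $\Sigma=\{(t,\mathcal N_e(t,X_0)):0\le t\le T,\ X_0\in\Gamma_0\}$. Here the normals and curvatures are exact for the learned surfaces. The defect lies in the material derivative, which need not be tangent to $\Sigma$. The coefficients are not assumed rational in this section, and the conclusion concerns worst-case data.

Assume that $\Gamma_0$ is a closed connected analytic surface, that $\bv$ is analytic, and that $\mathcal N_e(t,\cdot)$ embeds $\Gamma_0$ for $0\le t\le T$. The signed distance $\phi(t,x)$ to $\mathcal N_e(t,\Gamma_0)$ is analytic in a tubular neighborhood of $\Sigma$. We assume that this neighborhood contains $\{0\}\times\Gamma_0$. Define
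\[
a=\partial_t\phi+\bv\cdot\nabla\phi .
\]
On $\Sigma$ this is the normal velocity error $(\bv-\partial_t\mathcal N_e)\cdot\bn$.

\begin{theorem}[Instability caused by a learned flow map]\label{thm:evol}
In this setting, let Assumption~\ref{ass:feat} hold with $d=4$, and suppose that $a\not\equiv0$ on $\Sigma$. Fix an integer $s\ge0$. For all large $M$, with probability at least $1-(2/3)^M$, there is $z\in V_M$ with
\[
\|z\|_{L^2(\Sigma)}=1,\qquad\|\mathcal Lz\|_{H^s(\Sigma)}+\|z(0,\cdot)\|_{H^s(\Gamma_0)}\le C\exp(-cM^{1/3}).
\]
For any collocation points and weights, adding $(\mathcal Lz,z(0,\cdot))$ to the data translates the set of unregularized least-squares solutions by $z$. The constants do not depend on $M$.
\end{theorem}

\begin{proof}
Extend the coefficients of $\mathcal L$ analytically by $\bn=\nabla\phi$ and $H=\frac12\Delta\phi$. Since $\Delta_\Gamma$ depends only on traces, $\mathcal L(\phi g)=ag$ on $\Sigma$. Every term of $\mathcal L(t^2a^3)$ contains the factor $ta$. Therefore
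\[
v_*=t^2a^3-\phi\,\frac{\mathcal L(t^2a^3)}{a}
\]
is analytic in the tubular neighborhood and vanishes at $t=0$. On $\Sigma$ we have $\mathcal Lv_*=0$ and $v_*=t^2a^3\not\equiv0$.

Apply Lemma~\ref{lem:approx} to $v_*$, with $K=\Sigma\cup(\{0\}\times\Gamma_0)$, $q=3$, and the admissible map
\[
v\mapsto\big(v|_\Sigma,\ \mathcal Lv|_\Sigma,\ v(0,\cdot)|_{\Gamma_0}\big)\in L^2(\Sigma)\times H^s(\Sigma)\times H^s(\Gamma_0).
\]
Normalizing the approximant gives $z$. The statement about least squares follows from linearity of the residual.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples verify the hypotheses in situations modeled on the benchmarks of \cite{SW1}.

\begin{example}[Perturbed level sets]
Let $\Gamma$ be an algebraic surface as in Assumption~\ref{ass:geo}, such as the torus. Compute $\tn$ and $\tH$ from $\tilde\phi=\phi+\tau P$, where the polynomial $P$ is not constant on $\Gamma$.
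\end{example}

Here $2\tH\tn=(\tP:\nabla^2\tilde\phi)\nabla\tilde\phi/|\nabla\tilde\phi|^2$, so we may take $Q$ to be a multiple of $|\nabla\tilde\phi|^4$. For small $\tau\ne0$, Assumption~\ref{ass:geo} holds with $\eps\asymp|\tau|$ and $D$ independent of $\tau$. The same is true of $\tilde\phi=\phi(\cdot+\tau\bm e)$ for a unit vector $\bm e$, because $\bm e\cdot\nabla\phi$ changes sign on $\Gamma$. Thus an arbitrarily small rigid offset between the collocation surface and the level-set function produces the divergence of Theorem~\ref{thm:div}.

\begin{example}[Quadratic fitting on the sphere]
At each point of the unit sphere, fit a quadratic graph by least squares over the whole tangent disc of radius $h$. This is a continuum version of the point-cloud reconstruction in \cite{SW1}. Take
\[
u^*=|x_3|^3-\tfrac14,\qquad f=12|x_3|^3-6|x_3| .
\]
\end{example}

The height function is $-y/2-y^2/8+O(y^3)$, where the squared radius $y$ is uniform on $[0,h^2]$. The best affine approximation of $y^2$ has slope $h^2$. Hence $\tn=\bn$ and $\tH=1+h^2/4+O(h^4)$ is constant, so Assumption~\ref{ass:geo} holds for small $h$ with $\eps\asymp h^2$.

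The solution lies in $H^3(\Gamma)$, which exceeds the regularity required in the convergence theorem of \cite{SW1}. The classical Legendre expansions of $|x_3|$ and $|x_3|^3$ give $\|f-\Pi_nf\|\asymp n^{-3/2}$. With the probabilities stated in Corollary~\ref{cor:log} and Theorem~\ref{thm:upper}(b),
\[
\|\Delta_\Gamma(u_M-u^*)\|\ge c\Big(\log\frac{M}{\delta h}\Big)^{-3/2},\qquad
\|\Delta_\Gamma(\hat u_M-u^*)\|\le C\big(M^{-3/4}+h^2\big).
\]
The first bound holds for every $N$ and $\lambda$. The two methods use the same features and the same geometric data.

\begin{example}[Droplet under shear flow]
Let $\Gamma_0$ be the unit sphere and $\bv=(x_3,0,0)$. Then $a\not\equiv0$ for every $\tanh$ flow network in the setting of Section~\ref{sec:evolving}, so Theorem~\ref{thm:evol} applies to all of them.
\end{example}

To see this, let $\Phi_t(x)=(x_1+tx_3,x_2,x_3)$ and $\Gamma'=\mathcal N_e(0,\Gamma_0)$. If $a\equiv0$ on $\Sigma$, then the analytic map $\Phi_{-t}\circ\mathcal N_e(t,\cdot)$ sends $\Gamma_0$ into $\Gamma'$ for $t\in[0,T]$. By analytic continuation it does so for all real $t$. It is homotopic to a diffeomorphism, hence onto. Thus $\mathcal N_e(t,\Gamma_0)=\Phi_t(\Gamma')$ for all $t$. These sets are unbounded as $t\to\infty$, whereas a $\tanh$ network is bounded.

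\section{Summary}\label{sec:sum}

On algebraic surfaces with small nonzero rational geometric errors, the error of the embedding-type RaNN method controls $\eps\|\bc\|_1$, up to factors polynomial in $M$ and $\log(1/\eps)$. The geometric term in \eqref{eq:known} is therefore present in the computed solution for every source. At fixed bandwidth, no prescribed ridge parameter avoids the resulting logarithmic resolution. The oversampled unregularized method diverges for every non-analytic source. For the continuous loss, penalizing ambient derivatives on the surface gives a geometric error term of order $\eps$, uniformly in the width.

The results concern exact minimizers, and the exponent in \eqref{eq:main} has not been optimized. They do not conflict with the accuracy reported in \cite{SW1} for analytic solutions at moderate widths. They do not cover truncated singular value decompositions, $\ell^1$-constrained training or growing bandwidths. They also concern systematic geometric errors. Independent mean-zero curvature errors of variance $\sigma^2$, with exact normals, add the stabilizing term $4\sigma^2\|\bn\cdot\nabla v\|^2$ to the expected loss. Which of these effects dominates for fitting on an irregular point cloud remains open.

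\begin{thebibliography}{99}\small
\bibitem{Br} A. Brudnyi, On local behavior of analytic functions, J. Funct. Anal. 169 (1999).
\bibitem{CCW} A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999).
\bibitem{CL} K. C. Cheung and L. Ling, A kernel-based embedding method and convergence analysis for surfaces PDEs, SIAM J. Sci. Comput. 40 (2018).
\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013).
\bibitem{DE} G. Dziuk and C. M. Elliott, Finite element methods for surface PDEs, Acta Numer. 22 (2013).
\bibitem{EL} L. El Ghaoui and H. Lebret, Robust solutions to least-squares problems with uncertain data, SIAM J. Matrix Anal. Appl. 18 (1997).
\bibitem{GHX} X. Guo, J. Huang and J. Xie, Error analysis of the neural network basis method for elliptic problems on hypersurfaces, arXiv:2612.33240 (2026).
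\bibitem{Ho} L. H\"ormander, The spectral function of an elliptic operator, Acta Math. 121 (1968).
\bibitem{HSLL} W.-F. Hu, Y.-J. Shih, T.-S. Lin and M.-C. Lai, A shallow physics-informed neural network for solving partial differential equations on static and evolving surfaces, Comput. Methods Appl. Mech. Engrg. 418 (2024), 116486.
\bibitem{KL} G. R. Krause and T. H. Lenagan, Growth of Algebras and Gelfand--Kirillov Dimension, Amer. Math. Soc., 2000.
\bibitem{Mh} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996).
\bibitem{MY} P. Ming and H. Yu, Spectral convergence of random feature method in multiple dimensions, arXiv:2609.03401 (2026).
\bibitem{MN} C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, Comm. Pure Appl. Math. 10 (1957).
\bibitem{Piret} C. Piret, The orthogonal gradients method: a radial basis functions method for solving partial differential equations on arbitrary surfaces, J. Comput. Phys. 231 (2012).
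\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, Adv. Math. 218 (2008).
\bibitem{RM} S. J. Ruuth and B. Merriman, A simple embedding method for solving partial differential equations on surfaces, J. Comput. Phys. 227 (2008).
\bibitem{Se} R. T. Seeley, Eigenfunction expansions of analytic functions, Proc. Amer. Math. Soc. 21 (1969).
\bibitem{Si} J. Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc. 105 (1962).
\bibitem{SW1} J. Sun and F. Wang, Randomized neural networks for partial differential equation on static and evolving surfaces, arXiv:2603.01689 (2026).
\bibitem{SW2} J. Sun and F. Wang, Quantitative error analysis of randomized neural networks for elliptic surface PDEs, arXiv:2612.08682 (2026).
\end{thebibliography}

\end{document}
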